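\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ts}{\theta^\star}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{The Price of the ODE Method: Sharp Exponents for Federated Stochastic Approximation under Exponential Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ODE method deduces the convergence of stochastic approximation (SA) from the stability of a mean ODE. Finite-time bounds with polynomial constants ask for more, typically strong monotonicity. We determine what can be achieved under stability alone. Suppose that the average of $M$ agents' operators is $L$-Lipschitz and that, in time $t$, its ODE multiplies the distance to the root by at most $Ce^{-\mu t}$. The case $C=1$ is 1-point strong monotonicity. Let $\kappa=L/\mu$. Up to logarithms and powers of $C\kappa$, we show that the dimension-free minimax sample complexity under heterogeneous Markovian sampling is $C^{\kappa}\tau\sigma^2/(M\varepsilon^2)$ per agent, for mixing time $\tau$, noise scale $\sigma$ and small error $\varepsilon$. An exponential cost remains without noise: the number of exact evaluations needed is $C^{\kappa/2}$ for deterministic algorithms and $C^{\kappa/3}$ for randomized ones. All three exponents are sharp, and the lower bounds apply to every algorithm in polynomial dimension. The cost is still exponential for gradient fields, so a gradient flow can converge quickly from every starting point while no first-order method finds the minimizer in subexponential time.
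\end{abstract}

\section{Introduction}
Stochastic approximation (SA) seeks a root $\ts$ of an operator $\bar G:\R^d\to\R^d$ from noisy evaluations~\cite{rm}. Its main tool is the ODE method~\cite{ljung,bm,benaim}. One shows that $\dot\theta=\bar G(\theta)$ is stable, and concludes that iterates with small steps converge. The method is also used for design in optimization and reinforcement learning (RL): first find a good ODE, then discretize it. This practice presumes that a rapidly converging ODE leads to an efficient algorithm. \emph{We show that it need not, and we determine the exponent of the loss.}

\textbf{The Federated SA Setup.} We use the model of Zhu, Heath and Mitra~\cite{zhm}. Each of $M$ agents observes its own Markov chain $\{o_{i,t}\}$ and can evaluate a noisy operator $G_i(\cdot,o_{i,t})$, whose stationary mean is $\bar G_i$. These means may be unrelated. With the help of a server, the agents solve
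\begin{equation}\label{eq:problem}
\boxed{\ \bar G(\ts)=0,\qquad \bar G:=\frac1M\sum_{i=1}^M\bar G_i.\ }
\end{equation}
Let $\Phi_t$ be the flow of $\dot\theta=\bar G(\theta)$. Our only stability hypothesis is global exponential stability:
\begin{equation}\label{eq:ges}
\norm{\Phi_t(\theta)-\ts}\le Ce^{-\mu t}\norm{\theta-\ts}\qquad\text{for all }\theta\in\R^d,\ t\ge0.
\end{equation}
We call $C\ge1$ the \emph{overshoot}. With $L$ the Lipschitz constant, we write $\kappa=L/\mu$ and $Q=C\kappa$.

\subsection{Motivation and Related Work}
\begin{enumerate}
\item \textbf{Motivation 1: Federated SA with Nonlinear Operators.} Linear speedups are known for contractive operators~\cite{khod} and for heterogeneous linear ones~\cite{mangold}. The paper~\cite{zhm} obtains one for heterogeneous nonlinear operators under Markovian sampling, assuming that $\bar G$ is 1-point strongly monotone. That assumption is equivalent to~\eqref{eq:ges} with $C=1$. Lower bounds for strongly monotone federated problems appear in~\cite{novo}. The authors of~\cite{zhm} ask whether their techniques reach nonlinear function approximation and two-time-scale schemes, where monotonicity generally fails.

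\emph{Research Gap:} It is not known whether monotonicity is a convenience of the analysis or a real requirement.

\item \textbf{Motivation 2: A Finite-Time ODE Method.} Polynomial bounds are available for linear Hurwitz operators~\cite{sy} and for strongly monotone ones~\cite{chen}. For more general stable dynamics there are convergence results and rates~\cite{vid,nm,bcdkm}; see~\cite{cm} for a survey. Their constants are left implicit or are those of a Lyapunov function, which is assumed or supplied by a converse theorem.

\emph{Research Gap:} We know of no result that identifies how the cost must depend on $(C,\mu,L)$.

\item \textbf{Motivation 3: Gradient Flow as a Model of Training.} Nonconvex training is often analyzed in continuous time. Known transfers to discrete algorithms need control of the curvature along the trajectory~\cite{ec}, or regularity of a potential function~\cite{desa}.

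\emph{Research Gap:} These results leave open whether fast global convergence of the flow, by itself, implies that \emph{some} first-order algorithm is efficient.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Our bounds under~\eqref{eq:ges}. Logarithms, powers of $Q=C\kappa$ and a burn-in term are omitted.}
\label{tab:main}
\smallskip
\begin{tabular}{llll}
\toprule
Resource & Operators & Upper bound & Lower bound\\
\midrule
Markovian samples per agent & general or gradient & $C^\kappa\tau\sigma^2/(M\varepsilon^2)$ & $C^\kappa\tau\sigma^2/(M\varepsilon^2)$\\
Exact evaluations, deterministic & general & $C^{\kappa/2}$ & $C^{\kappa/2}$\\
Exact evaluations, randomized & general & $C^{\kappa/3}$ & $C^{\kappa/3}$\\
Exact evaluations, randomized & gradient & $C^{\kappa/3}$ & $C^{\Omega(\kappa)}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Key Questions.} For $C=1$, the mean-square error in~\cite{zhm} after $n$ samples per agent is $\tilde\cO(1/(Mn))$, with a constant polynomial in $\kappa$. \emph{Does a polynomial bound hold when $C>1$? If not, what is the cost for the best algorithm, and does the $M$-fold speedup survive?}

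\textbf{Contributions.} Table~\ref{tab:main} summarizes the answers.

$\bullet$ \textbf{Sample complexity.} The cost of the overshoot is the factor $C^\kappa$ (Theorems~\ref{thm:upper} and~\ref{thm:sample}). The linear speedup survives, with no heterogeneity bias.

$\bullet$ \textbf{Hardness without noise.} Exact evaluations lower the exponent to $\kappa/2$, or to $\kappa/3$ with randomization, and no further (Theorem~\ref{thm:exact}). One federated algorithm attains the sample exponent $\kappa$ using about $C^{\kappa/3}$ rounds.

$\bullet$ \textbf{Gradient flow versus first-order methods.} For each fixed $C>1$, exponentially many exact values and gradients are needed to minimize smooth functions whose gradient flow satisfies~\eqref{eq:ges}.

\textbf{More Related Work.} The complexity of computing a \emph{trajectory} of a Lipschitz ODE is well understood~\cite{hm,kawamura}. Those lower bounds do not transfer to~\eqref{eq:problem}, because a root finder may query anywhere and need not follow any trajectory. Exponential lower bounds for fixed points~\cite{hpv,babi} do not transfer either, since they rest on exponentially long paths and impose no stability.

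Several of our ingredients are borrowed. Viewing iterates as pseudo-trajectories is classical~\cite{benaim}, and the randomized midpoint rule appears in~\cite{kw,sl}. A descent channel hidden in a cone was used by Kornowski and Shamir~\cite{ks}, and hiding random directions from an algorithm is standard~\cite{cdhs}. Our two mazes adapt constructions of Hirsch, Papadimitriou and Vavasis~\cite{hpv} and of Vavasis~\cite{vav}. Our tapes are Bakhvalov's hard integrands~\cite{bakh}. Slowing a chain down to force a factor $\tau$ is also a known device~\cite{nagaraj}.

\section{Setting and Motivation}
\subsection{Setting}
Norms are Euclidean, and $\cO(\cdot)$ and $\Omega(\cdot)$ hide only universal constants. The substantive change from~\cite{zhm} is Assumption~\ref{as:ges}.

\begin{assumption}[Lipschitzness]\label{as:lip}
Every map $G_i(\cdot,o)$ is $L$-Lipschitz and satisfies $\norm{G_i(\theta,o)}\le L(\norm\theta+\sigma)$. Also $\norm{\ts}\le\sigma$.
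\end{assumption}

\begin{assumption}[Exponential stability]\label{as:ges}
The flow of $\bar G$ satisfies~\eqref{eq:ges}.
\end{assumption}

Differentiating $\norm{\Phi_t(\theta)-\ts}^2$ shows that the case $C=1$ is equivalent to $\ip{\bar G(\theta)}{\theta-\ts}\le-\mu\norm{\theta-\ts}^2$. An $L$-Lipschitz flow cannot contract faster than $e^{-Lt}$, so $\kappa\ge1$.

\begin{assumption}[Mixing]\label{as:mix}
Each chain is finite, irreducible and aperiodic. From any state, its law after $\tau$ steps is within total variation $1/4$ of its stationary law.
\end{assumption}

The distance after $t$ steps is then at most $2^{-\lfloor t/\tau\rfloor}$~\cite[Section~4.5]{lp}. Initial states are arbitrary.

\begin{assumption}[Independence]\label{as:ind}
The $M$ chains are mutually independent.
\end{assumption}

\textbf{Access Models.} In the \emph{sampling model}, an algorithm receives $n$ observations from each chain and evaluates $G_i(\theta,o)$ at up to $q$ adaptively chosen triples $(i,\theta,o)$. In the \emph{exact model}, it evaluates $\bar G$ at up to $q$ adaptively chosen points. In both, it knows all the parameters and outputs a point $\hat\theta$. Our lower bounds place no limit on computation or communication.

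\subsection{Why a Polynomial Answer Looks Plausible}
Suppose $\bar G(\theta)=A(\theta-\ts)$. Then the Lyapunov matrix $\int_0^\infty e^{A^\top t}e^{At}dt$ has eigenvalues in $[1/(2L),C^2/(2\mu)]$, so the usual analysis gives constants polynomial in $Q$. If $\bar G$ is nonlinear with Jacobian $A$ at $\ts$, then $\norm{A^{-1}}\le C/\mu$. This matrix governs the asymptotic variance of averaged SA~\cite{pj}, so that variance is polynomial too. Even globally, the root is much less sensitive than Gr\"onwall's inequality suggests.

\begin{proposition}\label{prop:sens}
Let $\bar G$ and $\bar G'$ be $L$-Lipschitz and satisfy~\eqref{eq:ges}, with roots $\ts$ and $\theta'$. If $\sup_\theta\norm{\bar G(\theta)-\bar G'(\theta)}\le L\delta$, then $\norm{\ts-\theta'}\le2(2C)^{2\sqrt\kappa}\delta$.
\end{proposition}

The factor $C^\kappa$ therefore cannot be seen from linear examples, from asymptotics, or from a pair of uniformly close operators. It is the cost of \emph{searching} for the root in high dimension.

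\section{Proposed Algorithm: \texttt{FedMid}}
Fix an even integer $H$. In one communication round the server broadcasts a point $p$. Each agent takes its next $H$ observations, drops the first half, and returns the mean of $G_i(p,o)$ over the second half. The server averages the replies to get $\hat G(p)$. All agents work at the same point, so heterogeneity causes no drift.

\begin{algorithm}[ht]
\caption{\texttt{FedMid} (federated randomized midpoint)}
\begin{algorithmic}[1]
\State \textbf{Input:} step-size $h$, round length $H$, initial point $\theta_0=0$.
\For{$t=0,\dots,T-1$}
\State Draw $u_t$ uniformly from $[0,1]$. Use one round to form $\theta_{t+1/2}=\theta_t+u_th\,\hat G(\theta_t)$.
\State Use a second round to form $\theta_{t+1}=\theta_t+h\,\hat G(\theta_{t+1/2})$.
\EndFor
\end{algorithmic}
\end{algorithm}

In the exact model we take $\hat G=\bar G$. The \emph{deterministic variant} sets $u_t=0$.

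\textbf{The Core Idea.} Condition~\eqref{eq:ges} promises progress only after time $(\log C)/\mu$. Over such a window, Gr\"onwall's inequality amplifies errors by $C^\kappa$ if we compare the iterates with the ODE solution that shares their starting point. We use the solution that meets them at the \emph{middle} of the window. Errors then grow for half as long in each direction, so they are amplified by only $C^{\kappa/2}$. With $N$ evaluations per window, the accumulated error is of order $N^{-1/2}$ under noise, $N^{-1}$ for Euler steps, and $N^{-3/2}$ for randomized midpoints. Setting these equal to $C^{-\kappa/2}$ gives the three exponents.

\section{Main Results and Discussion}
We start with the upper bound. Let $d_t=\E\norm{\theta_t-\ts}^2$ and $\alpha=Lh$.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:lip} to~\ref{as:ind} hold. There is a universal constant $c>0$ such that, if
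\[
\alpha\le c\,(Q^4C^\kappa)^{-1/3},\qquad H\ge\frac{\tau}{c}\max\Big\{\log\frac{2M}{\alpha},\ \frac{Q^4C^\kappa\alpha}{M}\Big\},
\]
then for every $T\ge0$ the iterates of \texttt{FedMid} satisfy
\[
d_T\le\cO(C^2)\exp\Big(-\frac{\alpha T}{4Q^2}\Big)d_0+\cO\Big(\frac{Q^4C^\kappa\alpha\tau}{MH}\Big)\sigma^2.
\]
In the exact model, the last term and the condition on $H$ are absent. In that model the bound also holds for the deterministic variant if $\alpha\le c\,(Q^4C^\kappa)^{-1/2}$.
\end{theorem}

\begin{corollary}[\textbf{Linear Speedup}]\label{cor:speedup}
Let $0<\varepsilon\le\sigma/2$ and $\iota=\log(C\sigma/\varepsilon)$. \texttt{FedMid} reaches $d_T\le\varepsilon^2$ with $T=\cO(Q^4C^{\kappa/3}\iota)$ iterations and
\[
\cO\Big(Q^6C^\kappa\frac{\tau\sigma^2}{M\varepsilon^2}\,\iota+\tau T(Q+\log M)\Big)
\]
samples per agent. In the exact model it uses $\cO(Q^4C^{\kappa/3}\iota)$ evaluations, and its deterministic variant uses $\cO(Q^4C^{\kappa/2}\iota)$.
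\end{corollary}

Our main results show that none of these exponents can be improved.

\begin{theorem}[\textbf{Main Result: Samples}]\label{thm:sample}
There is a universal constant $b$ with the following property. Let $\kappa\ge b$, $C^\kappa\ge Q^b$, $q\ge2$ and $d\ge bQ^4\log q$. For all $M,n,\tau\ge1$ and every algorithm in the sampling model, some instance satisfying Assumptions~\ref{as:lip} to~\ref{as:ind} has
\[
\E\norm{\hat\theta-\ts}^2\ge\frac{\sigma^2}{b}\min\Big\{1,\ \frac{C^\kappa\tau}{Q^4Mn}\Big\}.
\]
In this instance the agents are identical, the noise is additive, and every $G_i(\cdot,o)$ is a gradient field.
\end{theorem}

\begin{theorem}[\textbf{Main Result: Exact Evaluations}]\label{thm:exact}
There is a universal constant $b$ with the following property. Let $\kappa\ge b$ and $d\ge bQ^5$, and consider the $L$-Lipschitz operators that satisfy~\eqref{eq:ges} with $\norm{\ts}=1$. Suppose that, on each of them, an algorithm with $q$ exact evaluations achieves $\norm{\hat\theta-\ts}\le1/2$ with probability at least $1/2$.
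\begin{enumerate}
\item[(i)] If the algorithm is deterministic, then $q\ge C^{\kappa/2}/Q^b$.
\item[(ii)] If it is randomized, then $q\ge C^{\kappa/3}/Q^b$.
\item[(iii)] If it is randomized, must succeed only when $\bar G=-\nabla U$, and is also given the values of $U$, then $q\ge C^{\kappa/b}/Q$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:upper} and its corollary are proved in Appendix~\ref{app:upper}, Theorem~\ref{thm:sample} in Appendix~\ref{app:sample}, and Theorem~\ref{thm:exact} in Appendix~\ref{app:exact}.

\textbf{Discussion.} If $\kappa<b$ or $C^\kappa<Q^b$, Corollary~\ref{cor:speedup} is already polynomial in $Q$. The hypotheses of the lower bounds thus exclude only the polynomial regime.

$\bullet$ \emph{The Boundary of Tractability.} As $\kappa\to\infty$, the worst-case cost is polynomial in $\kappa$ if and only if $C=1+\cO((\log\kappa)/\kappa)$. On the scale measured by $C$, the monotonicity assumption of~\cite{zhm} can therefore hardly be relaxed.

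$\bullet$ \emph{What Collaboration Buys.} More agents divide the sample cost by $M$, however heterogeneous they are. They cannot remove the exponential factor. With polynomially many agents and local evaluations per round, Theorem~\ref{thm:exact} forces exponentially many rounds.

$\bullet$ \emph{Scope.} These are worst-case bounds. The instance in Theorem~\ref{thm:sample} depends on $n$, so it does not conflict with the asymptotic variance of a fixed instance. We have not optimized the powers of $Q$, and for $C=1$ specialized analyses are sharper.

\section{Challenges and Proof Sketch}
A hard instance must meet three demands that pull against each other.

$\bullet$ \emph{Every} trajectory must find the root quickly. An algorithm that can query anywhere, and can follow trajectories to high accuracy, must fail.

$\bullet$ Whatever guides the trajectories must be invisible even to exact queries.

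$\bullet$ Sharp exponents allow almost no waste. When $C$ is near $1$, the distance to the root must be nearly monotone, and essentially the whole Lipschitz constant must go into contraction and amplification.

\textbf{Proof Sketch.} Take $L=1$ and a secret unit vector $v$. The \emph{funnel} is a field that equals $-z$ except in a cone around $v$, where it flows outward to a root near $v$. The cone occupies an exponentially small fraction of directions. Now add a tiny push $\delta v$. Every trajectory falls to within about $\delta$ of the origin, is pushed into the cone, and escapes. This takes time $2\log(1/\delta)$, so~\eqref{eq:ges} permits $\delta\approx C^{-\kappa/2}$. Noise conceals the push for $\delta^{-2}$ samples, which gives Theorem~\ref{thm:sample}.

An exact query would reveal the push at once. We therefore replace it by a rapidly oscillating function $f$, the \emph{tape}, whose \emph{mean} is a multiple of $v$. The tape is read by auxiliary coordinates $x$. A trajectory along which $x$ keeps moving averages $f$ automatically, whereas an algorithm faces a numerical integration problem.

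By Brouwer's theorem, $x$ cannot keep moving everywhere. Where it may stop, we apply the push openly, and we hide those places at the end of an exponentially long \emph{maze}. True trajectories never solve the maze. They move inside it only long enough to read the tape, and then leave through the funnel.

\section{Conclusion}
Under exponential stability alone, federated SA keeps its linear speedup but pays a factor $C^\kappa$ in samples. Exact evaluations reduce the exponent without removing it. Three questions remain.
\begin{enumerate}
\item How much communication is needed when local computation is unlimited? Our lower bounds count samples and evaluations, and do not cover that model.
\item What is the exponent for exact gradients? We place it between $\kappa/b$ and $\kappa/3$.
\item What is the cost in fixed dimension, where Proposition~\ref{prop:sens} points to a smaller answer?
\end{enumerate}

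\appendix
\section{Basic Results}
We write $\Lambda=\kappa\log C$, so that $e^\Lambda=C^\kappa$ and $\Lambda\le Q-1$. A \emph{sign vector} in $\R^k$ is an element of $\{\pm k^{-1/2}\}^k$. Two standard facts will be used.
\begin{itemize}
\item (Hoeffding) Let $X$ be a sum of at most $K$ random sign vectors whose coordinates are all independent. For a unit vector $y$ and $a>0$, $\Pr(\ip{y}{X-\E X}\ge a\sqrt K)\le e^{-ka^2/2}$.
\item (Kolmogorov) With probability at least $0.99$, all partial sums of $K$ independent uniform sign vectors have norm at most $10\sqrt K$.
\end{itemize}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sens}}]
Follow the flow of $\bar G$ from $\theta'$. Let $r_j$ be its distance from $\theta'$ at time $jt_0$, where $t_0=\sqrt\kappa\log(2C)/L$. By Gr\"onwall's inequality, the two flows separate by at most $\delta e^{Lt_0}$ in time $t_0$. Hence $r_{j+1}\le Cr_j+\delta(2C)^{\sqrt\kappa}$, with $r_0=0$. For $j=\lceil\sqrt\kappa\rceil$ this gives $r_j\le jC^{j-1}\delta(2C)^{\sqrt\kappa}\le\delta(2C)^{2\sqrt\kappa}$. On the other hand $Ce^{-\mu jt_0}\le1/2$, so $r_j\ge\norm{\ts-\theta'}/2$.
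\end{proof}

\begin{lemma}\label{lem:batch}
Let $\xi=\hat G(p)-\bar G(p)$ be the error of one round, and let $B=L(\norm p+\sigma)$. Conditionally on $p$ and all earlier randomness,
\[
\norm{\E\xi}\le2^{1-\lfloor H/(2\tau)\rfloor}B,\qquad \E\norm{\xi-\E\xi}^2\le\frac{32\tau B^2}{MH}.
\]
\end{lemma}
\begin{proof}
Fix an agent and let $X_t=G_i(p,o_{i,t})-\bar G_i(p)$. Then $\norm{X_t}\le2B$. Given the past at time $t$, the mean of $X_{t+j}$ has norm at most $2^{1-\lfloor j/\tau\rfloor}B$. This proves the first bound. It also gives $\E\ip{X_t}{X_{t+j}}\le4B^22^{-\lfloor j/\tau\rfloor}$, so the average of $H/2$ consecutive terms has second moment at most $32\tau B^2/H$. The agents' averages are conditionally independent, which proves the second bound.
\end{proof}

\section{Analysis of \texttt{FedMid}}\label{app:upper}
Write $\norm X_{2}=(\E\norm X^2)^{1/2}$ and $D_t=\norm{\theta_t-\ts}_2$. Set
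\[
J=\Big\lceil\frac{\Lambda+2}{2\alpha}\Big\rceil,\qquad \Gamma=e^2C^{\kappa/2},\qquad \varsigma=\sqrt{\frac{\tau}{MH}}.
\]
Then $2J\le4Q/\alpha$, $e^{\alpha J}\le\Gamma$ and $Ce^{-2Jh\mu}\le e^{-2/\kappa}$. Consider any window of $2J$ iterations, indexed from $0$. Define
\[
\epsilon_t=\theta_{t+1}-\Phi_h(\theta_t),\qquad E=\max_{0\le i\le j<2J}\Big\|\sum_{t=i}^j\epsilon_t\Big\|_2,\qquad \bar D=\max_{0\le t\le 2J}D_t.
\]

\begin{lemma}\label{lem:shadow}
$D_{2J}\le e^{-2/\kappa}D_0+2\Gamma E$ and $\bar D\le CD_0+2C\Gamma E$.
\end{lemma}
\begin{proof}
Let $X(s)=\Phi_{s-th}(\theta_t)$ for $th\le s<(t+1)h$, and let $Y(s)=\Phi_{s-Jh}(\theta_J)$. The flow exists for negative times because $\bar G$ is Lipschitz. The path $X$ solves the ODE apart from the jumps $\epsilon_t$, and $X(Jh)=Y(Jh)$. By Minkowski's inequality, for $0\le s\le2Jh$,
\[
\norm{X(s)-Y(s)}_2\le E+L\Big|\int_{Jh}^s\norm{X(s')-Y(s')}_2\,ds'\Big|.
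\]
Gr\"onwall's inequality, applied in both directions, gives $\norm{X(s)-Y(s)}_2\le\Gamma E$. Applying~\eqref{eq:ges} to $Y$ yields $D_t\le Ce^{-\mu th}(D_0+\Gamma E)+\Gamma E$. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:jumps}
Under the conditions of Theorem~\ref{thm:upper},
\[
E\le\cO(Q)\big[\alpha^{3/2}\bar D+\sqrt\alpha\,\varsigma(\bar D+\sigma)\big].
\]
In the exact model this holds with $\varsigma=0$, and for the deterministic variant $E\le\cO(Q)\alpha\bar D$.
\end{lemma}
\begin{proof}
For $0\le s\le h$, Lipschitzness and $\bar G(\ts)=0$ give
\begin{equation}\label{eq:local}
\norm{\Phi_s(\theta)-\theta}\le e\alpha\norm{\theta-\ts},\qquad \norm{\Phi_s(\theta)-\theta-s\bar G(\theta)}\le e\alpha^2\norm{\theta-\ts}.
\end{equation}
Let $\xi_t,\xi_t'$ be the errors of the two rounds of iteration $t$, and put $y_t=\Phi_{u_th}(\theta_t)$. Then
\[
\epsilon_t=h\xi_t'+h\big[\bar G(\theta_{t+1/2})-\bar G(y_t)\big]+\Big[h\bar G(y_t)-\int_0^h\bar G(\Phi_s(\theta_t))\,ds\Big].
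\]
At both query points, $\norm p+\sigma=\cO(\norm{\theta_t-\ts}+\sigma)$. For small $c$, the condition on $H$ implies $2^{-\lfloor H/(2\tau)\rfloor}\le\sqrt\alpha\,\varsigma$. We sum each of the three terms over at most $4Q/\alpha$ iterations, measuring size in $\norm\cdot_2$.

By Lemma~\ref{lem:batch}, the first term is a martingale difference of size $\cO(\alpha\varsigma)(\bar D+\sigma)$ plus a bias of size $\cO(\alpha^{3/2}\varsigma)(\bar D+\sigma)$. Its sum is $\cO(Q\sqrt\alpha\,\varsigma)(\bar D+\sigma)$.

By~\eqref{eq:local}, the second term has norm at most $e\alpha^3\norm{\theta_t-\ts}+\alpha h\norm{\xi_t}$. Its sum is $\cO(Q)[\alpha^2\bar D+\alpha\varsigma(\bar D+\sigma)]$.

The third term has norm at most $2e\alpha^2\norm{\theta_t-\ts}$, so its sum is $\cO(Q\alpha)\bar D$. When $u_t$ is uniform it is a martingale difference, and the sum improves to $\cO(\sqrt Q\,\alpha^{3/2})\bar D$.
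\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
For small $c$, Lemma~\ref{lem:jumps} gives $\Gamma E\le\bar D/(16Q)+\Xi$, where $\Xi=\cO(QC^{\kappa/2}\sqrt\alpha\,\varsigma\sigma)$. The second part of Lemma~\ref{lem:shadow} then gives $\bar D\le2CD_0+4C\Xi$. Hence $\Gamma E\le D_0/(8\kappa)+2\Xi$. Since $e^{-2/\kappa}\le1-3/(4\kappa)$, the first part gives
\[
D_{2J}\le\Big(1-\frac1{2\kappa}\Big)D_0+4\Xi.
\]
Iterate this over $j=\lfloor T/(2J)\rfloor$ windows, and use the bound on $\bar D$ in the window containing $T$. We obtain $\sqrt{d_T}\le2Ce^{-j/(2\kappa)}\sqrt{d_0}+\cO(Q\Xi)$. Squaring and using $j\ge\alpha T/(4Q)-1$ proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:speedup}}]
Take the largest allowed $\alpha$, so that $\log(1/\alpha)=\cO(Q)$. Since $d_0\le\sigma^2$, it suffices to take $T=\cO(Q^2\iota/\alpha)$ and $H=\cO\big(Q^4C^\kappa\alpha\tau\sigma^2/(M\varepsilon^2)+\tau\log(2M/\alpha)\big)$. Each agent uses $2HT$ samples.
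\end{proof}

\section{Lower Bound under Markovian Sampling}\label{app:sample}
Constants are chosen in the following order. First $\lambda\in(0,1/2]$ is a small universal constant, and $R=4/\lambda$. Next $\rho=c_0/Q^2$, with $c_0$ a small universal constant. Finally $b$ is large. Put $L_0=1+10\rho$.

\subsection{The Funnel}
Let $v\in\R^k$ be a unit vector, and write $z=\zeta v+z_\perp$ with $\zeta=\ip zv$. Let $\clip$ denote projection onto $[0,1]$. Define
\[
s(z)=\zeta-\rho\norm z,\qquad U_v(z)=\frac{\norm z^2}2-\int_0^{s(z)}\clip(2a)\,da,
\]
\[
G_v(z)=-\nabla U_v(z)=-z+\clip(2s(z))\,(v-\rho\hat z),\qquad \hat z=z/\norm z,
\]
with $G_v(0)=0$. Almost everywhere, the Jacobian of $G_v$ is
\[
-I+2\cdot\mathbf 1_{\{0<s<1/2\}}(v-\rho\hat z)(v-\rho\hat z)^\top-\rho\,\frac{\clip(2s)}{\norm z}\,(I-\hat z\hat z^\top).
\]
The first two terms together have norm at most $2(1+\rho)^2-1$, and the last has norm at most $2\rho$. So $G_v$ is $(1+8\rho)$-Lipschitz.

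Fix a smooth \emph{gate} $g(z)\in[0,1]$, depending only on $\norm{z-v}$, with $\cO(1)$ first and second derivatives. It equals $0$ for $\norm{z-v}\le1/2$ and $1$ for $\norm{z-v}\ge3/4$. In particular $g=1$ and $\nabla g=0$ whenever $\zeta\le1/4$.

Call $z$ \emph{blind} if $\ip zv\le\rho\norm z$. A blind point satisfies
\begin{equation}\label{eq:blind}
U_v(z)=\tfrac12\norm z^2,\quad G_v(z)=-z,\quad \norm{z-av}\ge a\sqrt{1-\rho^2}\ \text{ for all }a>0,
\end{equation}
and therefore $g=1$ in a neighborhood of it.

The next lemma establishes stability for all our instances. The state is $\theta=(x,z)\in\R^m\times\R^k$, where $m=0$ is allowed, and $\ts=(0,(1-\rho)v)$.

\begin{lemma}\label{lem:funnel}
Let $G(x,z)=(-\lambda x,G_v(z))+W(x,z)$ and $\delta\in(0,1]$. Suppose that:
\begin{enumerate}
\item[(W1)] $G$ is $L_0$-Lipschitz, $\norm W\le\rho$ everywhere, and $W=0$ when $\norm{z-v}\le1/2$.
\item[(W2)] Along any piece of a trajectory on which $\norm{\theta-\ts}\le R$ and $\zeta\le1/4$, the $z$-component of $W$ equals $a(t)v+\dot\phi(t)+\psi(t)$ almost everywhere. Here $a\ge\delta$, the function $\phi$ is Lipschitz, and $\norm\phi,\norm\psi\le\delta/8$.
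\end{enumerate}
There is a universal $c_1\ge1$ such that, if $\kappa\ge b$ and $\delta\ge\delta_*:=c_1C^{-\kappa/2}$, the following holds. For every $\ell>0$, the operator $\theta\mapsto(L/L_0)\,\ell\,G(\theta/\ell)$ is $L$-Lipschitz and satisfies~\eqref{eq:ges} with root $\ell\ts$.
\end{lemma}
\begin{proof}
It suffices to prove~\eqref{eq:ges} for $G$ with rate $\mu_0=L_0/\kappa$. Note that $\mu_0\le\lambda/2$. Let $D=\norm{\theta-\ts}$ and $z^\star=(1-\rho)v$.

\emph{Far from the root.} The field $G$ is within $2$ of $(-\lambda x,-(z-z^\star))$. So $\dot D\le-\lambda D+2\le-\mu_0D$ when $D\ge R$, and the ball $\{D\le R\}$ is invariant.

\emph{Near the root.} If $D\le1/4$, then $W=0$ and $s(z)\ge1/2$. Thus $G_v(z)=-(z-z^\star)-\rho(\hat z-v)$. Convexity of the norm gives $\ip{\hat z-v}{z-z^\star}\ge0$, so $\dot D\le-\lambda D$.

\emph{In between.} On $\{D\le R\}$ the dynamics read
\begin{equation}\label{eq:ref}
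\dot x=-\lambda x+\cO(\rho),\qquad \dot z_\perp=-z_\perp+\cO(\rho),\qquad \dot\zeta=\clip(2\zeta)-\zeta+\cO(\rho).
\end{equation}
Since $(\clip(2\zeta)-\zeta)(\zeta-1)\le0$ for all $\zeta$, we have $\dot D\le\cO(\rho)D$ when $1/4\le D\le R$. By~\eqref{eq:ref}, once $\zeta\ge1/4$ it stays so, and the trajectory enters $\{D\le1/4\}$ within time $\cO(1)$.

\emph{Escape time.} Suppose that $D(0)\le R$ and that $\zeta\le1/4$ on $[0,t]$. Put $\tilde z=z-\phi$. Then $\dot{\tilde z}$ is within $\delta/2$ of $G_v(\tilde z)+av$. Consequently
\[
\frac{d}{dt}\norm{\tilde z_\perp}\le-\norm{\tilde z_\perp}+\frac\delta2,\qquad \dot{\tilde\zeta}\ge-\tilde\zeta+(1-\rho)\clip(2s(\tilde z))+\frac\delta2.
\]
As $\norm{\tilde z(0)}\le R+2$, from time $t_1=\log(2(R+3)/\delta)$ onward we have $\norm{\tilde z_\perp}\le\delta$ and $\tilde\zeta\ge0$. Also $\tilde\zeta\le3/8$, so $\clip(2s(\tilde z))\ge2s(\tilde z)\ge2(1-\rho)\tilde\zeta-2\rho\delta$. It follows that
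\[
\dot{\tilde\zeta}\ge(1-4\rho)(\tilde\zeta+\delta/2).
\]
Since $\tilde\zeta+\delta/2\le1$, we get $t\le t_1+\log(2/\delta)/(1-4\rho)$.

A trajectory therefore spends time at most $t_2=2\log(1/\delta)/(1-4\rho)+\cO(1)$ in $\{1/4\le D\le R\}$. At all other times it contracts at rate $\mu_0$. Its overshoot is thus at most $\exp((\mu_0+\cO(\rho))t_2)$. Because $\log(1/\delta)\le\Lambda$ and $\rho\kappa\Lambda\le c_0$, this is at most $\exp\big((2\log(1/\delta)+\cO(1))/\kappa\big)$. For large $c_1$ it is at most $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}
\emph{The instance.} Take $m=0$, $k=d$, $\delta=\delta_*$ and a uniformly random sign vector $v$. Let $W=\delta\,\nabla\big(g(z)\ip zv\big)$. Its norm and Lipschitz constant are $\cO(\delta)$, which is at most $\rho$ because $C^\kappa\ge Q^b$. So (W1) holds. When $\zeta\le1/4$ we have $W=\delta v$, so (W2) holds with $\phi=\psi=0$.

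Put
\[
n'=\frac{200Mn}{\tau},\qquad \beta=\min\Big\{\frac12,\frac{\rho}{40\sqrt{n'}}\Big\},\qquad \ell=\frac\sigma3\min\Big\{1,\frac\beta\delta\Big\}.
\]
Let $\pi_v$ be the law on sign vectors with independent coordinates and mean $\beta v$. Each chain starts from a fixed sign vector. At each step it redraws its state from $\pi_v$ with probability $\min\{1,2/\tau\}$, and otherwise stays put. The chains run independently, so Assumptions~\ref{as:mix} and~\ref{as:ind} hold. Define
\[
G(z,o)=G(z)+\delta\,(o/\beta-v),\qquad G_i(\theta,o)=(L/L_0)\,\ell\,G(\theta/\ell,o).
\]
Each $G_i(\cdot,o)$ is an $L$-Lipschitz gradient field, and the noise is additive with stationary mean zero. Lemma~\ref{lem:funnel} gives Assumption~\ref{as:ges}. The root has norm at most $\ell$, and $\norm{G_i(\theta,o)}\le L(\norm\theta+\ell+2\ell\delta/\beta)$. So Assumption~\ref{as:lip} holds.

\emph{The direction stays hidden.} At a blind point, $G(z,o)=-z+\delta o/\beta$, which does not involve $v$. Consider the \emph{virtual run} in which all evaluations are answered by this formula. If all its queries are blind, it coincides with the real run.

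Let the redraws of all chains be supplied, in order, by one i.i.d.\ list from $\pi_v$. Their expected number is at most $2Mn/\tau$, so with probability at least $0.99$ there are at most $n'$. Let $\mathcal F$ be generated by the redraw times, the algorithm's coins and the first $\lfloor n'\rfloor$ entries of the list. On the event just described, the virtual run is $\mathcal F$-measurable.

Given $\mathcal F$, the coordinates of $v$ are independent. The $j$-th has mean $\bar v_j=k^{-1/2}\tanh(X_j\operatorname{artanh}\beta)$, where $X_j$ is the sum of the signs in coordinate $j$ of those entries. Now $\E X_j^2\le n'+(n'\beta)^2\le2n'$ and $\operatorname{artanh}\beta\le1.1\beta$. Hence $\E\norm{\bar v}^2\le3n'\beta^2$, and $\norm{\bar v}\le\rho/2$ with probability at least $0.99$.

On these two events, Hoeffding's inequality shows that each virtual query, and the virtual output, fails to be blind with conditional probability at most $e^{-k\rho^2/8}$. Since $k\ge bQ^4\log q$, with probability at least $0.9$ the two runs coincide and the output is blind. By~\eqref{eq:blind}, its error is then at least $0.9\ell$. Averaging over $v$, some instance has mean-square error $\Omega(\ell^2)$. Finally,
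\[
\ell^2=\Omega(\sigma^2)\min\Big\{1,\frac{\rho^2\tau}{\delta_*^2Mn}\Big\}=\Omega(\sigma^2)\min\Big\{1,\frac{C^\kappa\tau}{Q^4Mn}\Big\}.
\]
This proves the theorem.\qed

\section{Lower Bounds with Exact Evaluations}\label{app:exact}
\subsection{Two Mazes}
\begin{lemma}\label{lem:maze}
For every $q\ge2$ there are $m=\cO(\log q)$ and two distributions on pairs $F:\R^m\to\R^m$, $e:\R^m\to[0,1]$ with these properties.
\begin{enumerate}
\item[(M1)] The map $F(x)+\lambda x$ is $\frac12$-Lipschitz and has norm at most $\lambda\rho$. The function $e$ is $1$-Lipschitz, and $\norm F^2+e\ge\nu^2$ everywhere.
\item[(M2)] A randomized algorithm with $q$ evaluations of $F$ queries a point in the support of $e$ with probability at most $0.02$.
\end{enumerate}
For the first distribution, $\nu=\lambda\rho/40$. For the second, $\nu\ge(\rho/q)^{\cO(1)}$ and $F=-\lambda x-\nabla V$ with $|V|\le\lambda\rho$. In that case $F$ and $e$ are smooth, with second derivatives bounded by $(q/\rho)^{\cO(1)}$, and (M2) holds even if a query returns $V$ and all its derivatives.
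\end{lemma}
\begin{proof}
Let $N=4q$ and $p_0=0$. Let $p_1,\dots,p_N$ be independent uniform sign vectors, conditioned on $|\ip{p_i}{p_j}|\le1/10$ for $i\ne j$. Their dimension is a large multiple of $\log q$. Let $I_j$ be the segment $[p_{j-1},p_j]$.

\emph{First maze.} Put $r_0=1/10$. For $j\ge2$, the functional $\ip{p_{j-1}+p_j}{\cdot}$ has norm below $3/2$. It is at least $0.9$ on $I_j$ and at most $0.2$ at $p_0,\dots,p_{j-2}$. Hence
\begin{equation}\label{eq:sep}
\dist\big(I_j,\conv\{p_0,\dots,p_{j-2}\}\big)>4r_0.
\end{equation}
Let $\gamma$ be the piecewise linear curve with $\gamma(j)=p_j$, constant before $0$ and after $N$. Let $r(x)$ be the distance from $x$ to the curve. By~\eqref{eq:sep}, at most two of the weights $w_j(x)=(2r_0-\dist(x,I_j))_+$ are nonzero near any point, and their indices are consecutive. So $\bar\jmath(x)=\sum_jjw_j(x)/\sum_jw_j(x)$ is locally $\cO(1)$-Lipschitz on $\{r<3r_0/2\}$. It is within $1/2$ of the index of a nearest segment.

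Let $\chi_1$ fall linearly from $1$ to $0$ on $[r_0/2,r_0]$, and let $\chi_2$ fall linearly from $3$ to $-3$ on $[r_0/4,r_0/2]$. Extend both by constants. Define
\[
\Psi(x)=\chi_1(r(x))\;\gamma\big(\bar\jmath(x)+\chi_2(r(x))\big)\ \text{ if }r(x)<r_0,\qquad \Psi(x)=0\ \text{ otherwise}.
\]
Then $\Psi$ is $\cO(1)$-Lipschitz and $\norm\Psi\le1$. Let $\mathcal I=I_{N-1}\cup I_N$. We claim that $\norm{\Psi(x)-x}\ge r_0/4$ whenever $\dist(x,\mathcal I)>r_0$. Let $I_j$ be a nearest segment to $x$.
\begin{itemize}
\item If $r\ge r_0$ or $r_0/4\le r\le r_0/2$, then $\Psi(x)$ lies on the curve, so $\norm{\Psi(x)-x}\ge r$.
\item If $r<r_0/4$, then $j\le N-2$ and $\Psi(x)\in I_i$ for some $i\ge j+2$. Apply~\eqref{eq:sep}.
\item If $r_0/2<r<r_0$ and $j\ge2$, then $\Psi(x)\in\conv\{p_0,\dots,p_{j-2}\}$. Apply~\eqref{eq:sep}. If instead $j=1$, then $\Psi(x)=0$ lies on the curve.
\end{itemize}
Set $F(x)=\lambda(\rho\Psi(x/\rho)-x)$ and $e(x)=(2r_0\rho-\dist(x,\rho\mathcal I))_+$. For small $\lambda$, (M1) holds with $\nu=\lambda\rho/40$.

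\emph{Second maze.} Here $p_j\in\R^{m-1}$, and points of $\R^m$ are written $(t,y)$. Let $S$ be a smooth function that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $S'>0$ in between. Let $Z(t)=2\int_{-\infty}^tS$. Now take $\gamma(t)=p_j+S(t-j)(p_{j+1}-p_j)$ on $[j,j+1]$, again constant before $0$ and after $N$. For a small universal $c>0$, put
\[
w=S\big(4\norm{y-\gamma(t)}^2\big),\qquad Y(t,y)=-t+(1+Z(t+1))\,w+Z(t-N)+c\sqrt{1+\norm y^2}.
\]
We claim that $\norm{\nabla Y}=\Omega(1)$ unless $\norm{y-p_N}\le1/2$. The derivative $\mathcal D=\partial_t+\ip{\gamma'(t)}{\nabla_y}$ annihilates $w$, so
\[
\mathcal DY=-1+2S(t+1)\,w+2S(t-N)+\cO(c).
\]
\begin{itemize}
\item If $w\le1/4$ and $t\le N$, then $\mathcal DY\le-1/4$. If $w\le1/4$ and $t>N$, then $\norm{y-p_N}\le1/2$.
\item If $w>1/4$ and $t\le0$, then $\gamma=0$ and $\norm y=\Omega(1)$. Both terms of $\nabla_yY$ are nonnegative multiples of $y$, so $\norm{\nabla_yY}=\Omega(c)$.
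\item If $1/4<w<3/4$ and $t>0$, then $\norm{\nabla_yw}=\Omega(1)$, so $\norm{\nabla_yY}\ge\Omega(1)-c$.
\item If $w\ge3/4$ and $t>0$, then $\mathcal DY\ge1/4$.
\end{itemize}
This proves the claim. We also record that
\begin{equation}\label{eq:out}
\operatorname{sign}(t)\,\partial_tY\ge1\ \text{ if }|t|\ge N+1,\qquad \ip{\nabla_yY}{y/\norm y}\ge c/2\ \text{ if }\norm y\ge2.
\end{equation}

Identify $(t,y)=40Nx/\rho$. Let $V_0$ be the radial function with $V_0(0)=0$ and $\nabla V_0=-\lambda(1-S(4\norm x/\rho-1))\,x$. Put
\[
V_1=\epsilon_0\big(1-S(4\norm x/\rho-2)\big)Y,\qquad V=V_0+V_1,\qquad e=\epsilon_0\big(1-S(4\norm{y-p_N}^2-1)\big).
\]
Choose $\epsilon_0=(\rho/q)^{\cO(1)}$ so small that $e$ is $1$-Lipschitz and that $V_1$ and its first two derivatives are at most $\lambda\rho/4$. The Hessian of $V_0$ is $\cO(\lambda)$, so all the upper bounds in the lemma hold. For the lower bound, note that
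\[
-F=\lambda S(4\norm x/\rho-1)\,x+\nabla V_1.
\]
If $\norm x\le\rho/4$, the claim gives $\norm F=\Omega(\epsilon_0)$ or $e=\epsilon_0$. If $\rho/4\le\norm x\le\rho/2$, then $\norm{(t,y)}\ge10N$, so one case of~\eqref{eq:out} applies. The radial term has the same sign in that direction, so $\norm F=\Omega(\epsilon_0)$. If $\norm x\ge\rho/2$, then $\norm F\ge\lambda\rho/4$. This proves (M1).

\emph{Proof of (M2).} Call a query $x$ \emph{$j$-early} if $|\ip x{p_i}|\le\norm x/10$ for all $i>j$. In the second maze, use $y$ in place of $x$. For $i\ge j+2$, every $p\in I_i$ has $\norm p^2\ge0.45$. So the rescaled query ($x/\rho$ or $y$) is at distance at least $\sqrt{0.44}>1/2$ from $I_i$. Similarly it is at distance at least $\sqrt{0.99}$ from $p_N$. If $j\le N-4$, it follows in both mazes that $e$ vanishes near the query, and that the answer is a function of the query and $p_1,\dots,p_{j+4}$.

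Drop the conditioning. Answer the $t$-th query by this function with $j=4(t-1)$, extended arbitrarily where it is undefined. In this run the $t$-th query is independent of $p_i$ for all $i>4(t-1)$. By Hoeffding's inequality and a union bound over $\cO(q^2)$ pairs, with probability at least $0.99$ the conditioning event holds and the $t$-th query is $4(t-1)$-early for every $t$. On that event the run is the true one and avoids the support of $e$. This proves (M2).
\end{proof}

\subsection{Reading a Tape}
Fix a nonzero smooth bump $\varpi\ge0$, supported in $(0,1)$, with $|\varpi|,|\varpi'|\le1$. Let $\bar\varpi$ be its integral. Given vectors $\eta_1,\dots,\eta_K\in\R^k$ of norm at most $1$, the \emph{tape} is the $1$-periodic function
\[
f(t)=\frac1K\sum_{j=1}^K\varpi(Kt-j+1)\,\eta_j\qquad(0\le t\le1).
\]
On the $j$-th \emph{cell} $[(j-1)/K,j/K)$ it depends only on $\eta_j$. We have $\norm f,\norm{f'}\le1$ and $\norm{f''}=\cO(K)$. Write its mean as $\omega v$, with $\omega\ge0$ and $\norm v=1$. Then $B(t)=\int_0^t(f-\omega v)$ is periodic. Call the tape \emph{admissible} if $\omega\ge\frac12\bar\varpi K^{-3/2}$ and $\norm B\le21\omega$ everywhere.

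Given a maze $(F,e)$ and a small universal $c>0$, put $\Delta=c\nu^2/\sqrt m$ and
\[
P(x)=A\Big[\sum_{i=1}^mF_i(x)^2f(x_i/\Delta)+\omega\,e(x)\,v\Big].
\]
Let $\chi(\theta)$ be a smooth radial cutoff that equals $1$ for $\norm\theta\le R+2$ and $0$ for $\norm\theta\ge R+3$. We use the funnel with direction $v$ and one of two perturbations:
\begin{align}
\text{first maze:}\quad&W=g(z)\,\big(F(x)+\lambda x,\ \chi(\theta)P(x)\big),&&A=c\rho\Delta;\label{eq:W1}\\
\text{second maze:}\quad&W=-\nabla\Big(g(z)\big[V(x)-\chi(\theta)\ip z{P(x)}\big]\Big),&&A=\Big(\frac{\rho\Delta}{qK}\Big)^{1/c}.\label{eq:W2}
\end{align}
With~\eqref{eq:W2}, the whole field $G$ is a gradient field.

\begin{lemma}\label{lem:tape}
For an admissible tape, both perturbations satisfy (W1) and (W2) with $\delta=A\nu^2\omega$.
\end{lemma}
\begin{proof}
\emph{(W1).} On the support of $\chi$ we have $\norm F=\cO(1)$. There $P$ has norm $\cO(A)$ and Lipschitz constant $\cO(A/\Delta)$. In case~\eqref{eq:W2}, its second derivatives are at most $A\,(qK/(\rho\Delta))^{\cO(1)}$. So for small $c$, the terms of $W$ containing $P$ have norm and Lipschitz constant at most $\rho/2$.

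The other terms of $W$ have norm $\cO(\lambda\rho)$. Their Jacobian consists of an $(x,x)$ block of norm at most $1/2$, and of terms involving derivatives of $g$, which have norm $\cO(\lambda\rho)$. For small $\lambda$ we conclude that $\norm W\le\rho$. Moreover, the Jacobian of $G$ is within $2\rho$ of a block diagonal matrix whose blocks have norms at most $\lambda+1/2$ and $1+8\rho$. Finally, $W$ vanishes when $\norm{z-v}\le1/2$, because $g$ and $\nabla g$ do.

\emph{(W2).} In the relevant region $g=\chi=1$ and their gradients vanish. The $z$-component of $W$ is then $P(x)$. Also $\dot x=F(x)+\Theta$, where $\Theta=0$ in case~\eqref{eq:W1} and $\norm\Theta=\cO(A/\Delta)$ in case~\eqref{eq:W2}. Define
\[
\phi(t)=A\Delta\sum_{i=1}^mF_i(x(t))\,B(x_i(t)/\Delta).
\]
Differentiating and using $B'=f-\omega v$, we get $P=av+\dot\phi+\psi$, where
\[
a=A\omega\big(\norm F^2+e\big),\qquad \psi=-A\Delta\sum_i\dot F_i\,B(x_i/\Delta)-A\sum_iF_i\Theta_i\,B'(x_i/\Delta).
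\]
By (M1), $a\ge\delta$. Since $\norm F,\norm{\dot F}=\cO(1)$, both $\phi$ and the first term of $\psi$ have norm $\cO(A\Delta\sqrt m\,\omega)=\cO(c\delta)$. The second term of $\psi$ is zero in case~\eqref{eq:W1}. In case~\eqref{eq:W2} it is $\cO(A^2/\Delta)$, which is $\cO(c\delta)$ by the choice of $A$ and admissibility. Taking $c$ small completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
At least one evaluation is clearly needed, and constant factors can be absorbed into powers of $Q\ge b$. So we may assume $2\le q\le C^\kappa$. Then $m=\cO(Q)$, and $k=d-m$ exceeds any prescribed constant multiple of $\rho^{-2}\log q$ once $b$ is large. We rescale with $\ell=1/(1-\rho)$, so that the root has norm $1$. By~\eqref{eq:blind}, an output whose $z$-component is blind has error above $1/2$.

In the \emph{virtual run}, queries are answered using the formula for $G$, and for its potential in part (iii), with three changes: $U_v$ becomes $\norm z^2/2$, $g$ becomes $1$, and $e$ becomes $0$. A virtual answer needs one query to the maze and the vectors $\eta_j$ of at most $m$ cells, namely those containing the numbers $x_i/\Delta$ modulo $1$. It equals the true answer if $z$ is blind and $x$ is outside the support of $e$.

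\emph{Part (i).} Use the first maze and $K=2mq$. Perform the virtual run with $f=0$. By (M2), we can fix a maze for which this run avoids the support of $e$. By Hoeffding's inequality, there is a sign vector $v$ for which all $q$ queries and the output are blind.

Put $\eta_j=0$ on the cells that the run touched, and $\eta_j=v$ on the others. At least half the cells are untouched, so $\omega\ge\bar\varpi/(2K)$. Also $\norm B\le\omega$, so the tape is admissible. The real run equals the virtual one, and the algorithm fails.

By Lemmas~\ref{lem:funnel} and~\ref{lem:tape}, this instance belongs to the class unless $A\nu^2\omega<\delta_*$. For the first maze $A\nu^2\ge Q^{-\cO(1)}$. A successful algorithm therefore has $q\ge C^{\kappa/2}/Q^{\cO(1)}$.

\emph{Parts (ii) and (iii).} Use the first maze for (ii) and the second for (iii). Let $K=\lceil1600mq/\rho^2\rceil$. Let $\eta_1,\dots,\eta_K$ be independent uniform sign vectors, independent of the maze, with sum $\bar\eta$. Then $v=\bar\eta/\norm{\bar\eta}$ and $\omega=\bar\varpi K^{-2}\norm{\bar\eta}$. Consider four events.
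\begin{enumerate}
\item \emph{The tape is admissible.} The variable $\norm{\bar\eta}^2$ has mean $K$ and variance at most $2K^2/k$. By the inequalities of Chebyshev and Kolmogorov, with probability at least $0.98$ we have $\norm{\bar\eta}\ge\sqrt K/2$ and all partial sums have norm at most $10\sqrt K$. Then $\norm{\int_0^tf}\le20\omega$ on $[0,1]$, and the tape is admissible.
\item \emph{The virtual run avoids the support of $e$.} This has probability at least $0.98$ by (M2), with the tape treated as internal randomness.
\item \emph{The revealed vectors have a small sum.} The virtual run reveals at most $mq$ of the $\eta_j$. In order of revelation, they are independent and uniform. With probability at least $0.99$, their running sum never exceeds $10\sqrt{mq}\le\rho\sqrt K/4$ in norm.
\item \emph{The unrevealed vectors are nearly orthogonal to each query.} When a virtual query or the output $(x,z)$ is chosen, the unrevealed vectors are still independent and uniform. Their sum has inner product above $\rho\sqrt K\norm z/4$ with $z$ with probability at most $e^{-k\rho^2/32}$. With probability at least $0.99$, this never happens.
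\end{enumerate}
All four events hold with probability at least $0.9$. Every virtual query and the output then satisfy $\ip z{\bar\eta}\le\rho\sqrt K\norm z/2\le\rho\norm z\norm{\bar\eta}$, so they are blind. The real run equals the virtual one, and the algorithm fails. Hence there are a maze and an admissible tape on which it fails with probability at least $0.9$.

By Lemmas~\ref{lem:funnel} and~\ref{lem:tape}, this instance belongs to the class unless
\[
\tfrac12\bar\varpi A\nu^2K^{-3/2}<\delta_*=c_1C^{-\kappa/2}.
\]
Here $K\le qQ^{\cO(1)}$. For the first maze $A\nu^2\ge Q^{-\cO(1)}$, which gives $q\ge C^{\kappa/3}/Q^{\cO(1)}$ and proves (ii). For the second, $A\nu^2\ge(qQ)^{-\cO(1)}$, which gives $qQ\ge C^{\Omega(\kappa)}$ and proves (iii).\qed

\end{document}
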